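# A Nearly Minimax Lack-of-Fit Test for Sparse Index Models without Sure Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether a conditional mean depends on $p$ covariates only through $d$ linear combinations, given $2n$ observations with $p\ge n$. Under the null hypothesis at most $s\le n/\log p$ covariates are active and the link lies in a given Hölder ball of smoothness $t$. Given a bound on the conditional second moment of the response, we construct a two-stage test with finite-sample level under every covariate distribution. Neither sure screening nor identifiability of the indices is required. The test detects a lack of fit of order $n^{-1/2}+n^{-t/d}+s\log p/n$ in a martingale difference distance, with an extra logarithm when $t=d/2$. For $s>d$ and $p\ge s^3$, this is the minimax rate over arbitrary covariate distributions, up to constants if $t>d/2$ and up to logarithms in the middle term otherwise. When $t>d/2$, $s\log p=o(n^{1/2})$ and conditional fourth moments are bounded, a bootstrap version is uniformly valid for any screened set. Under additional positivity and nondegeneracy conditions and a screened set of fixed size, it has exact asymptotic size and root-$n$ power against departures in the screened covariates. The procedures search over supports and are not computationally efficient.

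*Key words and phrases:* Bootstrap, central mean subspace, data splitting, lack-of-fit test, minimax rate, variable screening.

## 1. Introduction

Let $x=(X_1,\ldots,X_p)^{\mathrm T}$ be the covariates, $y\in\mathbb R^q$ the response, and $m(x)=E(y\mid x)$. Dimension reduction for the conditional mean (Cook and Li, 2002) rests on the model

$$m(x)=g(B^{\mathrm T}x),\tag{1.1}$$

where the link $g$ and the $p\times d$ matrix $B$ are unknown. For fixed $p$ and $d=1$, checks of (1.1) were developed by Xia et al. (2004) and Stute and Zhu (2005).

Zhang, Zhong and Zhu (2020) treated ultrahigh dimensional covariates with their LOFTS procedure. It selects a set $S$ on one half of the data and applies the martingale difference divergence of Shao and Zhang (2014) to residuals on the other half. Their Theorems 2–4 give the null distribution, bootstrap consistency and root-$n$ local power. That theory treats $S$ as fixed, uses an identified index, and needs link smoothness $t>d$ through its bandwidth condition. It also requires $S$ to contain every active covariate, and their Table 6 shows size inflation when this fails.

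Later work removes some of these restrictions in other models. Janková et al. (2020), Tan and Zhu (2022) and Tan, Tang and Zhu (2026) allow growing dimension with parametric links. Jia, Song and Zhu (2026) test a parametric form after exact support recovery. Liu, Yang and Xu (2026) allow general learners, provided the test sample is small relative to the inverse squared learning error. The closest general theory is that of Escanciano (2026), who obtains bootstrap validity and root-$n$ power for orthogonalized kernel tests. It assumes a nonsingular Jacobian and product-rate conditions on an estimated correction term. To our knowledge, the smallest detectable lack of fit in (1.1) has not been determined when such assumptions are dropped.

We answer this question for a known sparsity bound $s$ and a known Hölder ball. If $p\ge\max(n,s^3)$, $d<s\le n/\log p$, and the covariate law is unrestricted, the minimax rate in the distance (2.2) below is

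$$n^{-1/2}+n^{-t/d}+\frac{s\log p}{n},\tag{1.2}$$

up to logarithmic factors in the middle term when $t\le d/2$. In particular, root-$n$ separation is possible if $t>d/2$ and $s\log p=O(n^{1/2})$. It is impossible if $t<d/2$ or $s\log p/n^{1/2}\to\infty$. For $t>d/2$, $s\log p=o(n^{1/2})$ and bounded conditional fourth moments, we also prove a null approximation and bootstrap validity with no condition on the screened set, the covariate law or identification.

Section 2 constructs the test, and Section 3 states its properties. Section 4 treats departures in covariates missed by screening. Conditions and proofs are in the appendices.

*Notation.* The quantities $d,q,t,L$, $\sigma\ge1$ and $\alpha\in(0,1/2)$ are fixed. Positive constants $c,C$ depend only on them and on fixed objects in the conditions in force. The sample consists of independent halves $\mathcal D_1,\mathcal D_2$ of $n$ i.i.d. observations each. We write $\mathbb E_k$, $\langle\cdot,\cdot\rangle_{(k)}$ and $\|\cdot\|_{(k)}$ for the empirical mean, inner product and $L^2$ norm on $\mathcal D_k$, and $\|\cdot\|_Q$ for the $L^2(Q)$ norm. Finally, $\varepsilon=y-m(x)$.

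## 2. A Testing Procedure without Sure Screening

### 2.1 A Measure of Lack of Fit

Let $\Pi$ clip each coordinate to $[-1,1]$. Define $\mathcal M$ as the class of functions $g\{\Pi(B^{\mathrm T}x)\}$, where $B$ has at most $s$ nonzero rows and $g:[-1,1]^d\to\mathbb R^q$ has Hölder-$t$ norm at most $L$. That is, with $k=\lceil t\rceil-1$, all derivatives of orders $0,\ldots,k$ are bounded by $L$, and those of order $k$ are $(t-k)$-Hölder with constant $L$. Clipping has no effect when the indices lie in the cube. We test

$$H_0:\ m\in\mathcal M.\tag{2.1}$$

For $S\subseteq\{1,\ldots,p\}$, put $z_S=|S|^{-1/2}(\tanh X_j)_{j\in S}$, a one-to-one image of $x_S$ in the unit ball, with $z_\emptyset=0$. Take the weight proportional to $\|\omega\|^{-1-|S|}$ for which $1-\cos\omega^{\mathrm T}z$ integrates to $\|z\|$ (Székely, Rizzo and Bakirov, 2007, Lemma 1). Regard $\phi(z)=3^{-1/2}(1,e^{i\omega^{\mathrm T}z}-1)$ as an element of the real Hilbert space $\mathbb R\oplus L^2$ with this weight. Then

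$$\langle\phi(z),\phi(z')\rangle=(1+\|z\|+\|z'\|-\|z-z'\|)/3 .$$

Let $\Phi_S(x)$ be the linear map $v\mapsto v\otimes\phi(z_S)$ from $\mathbb R^q$ into $\mathbb H=(\mathbb R\oplus L^2)^q$. Its operator norm is at most one. Define

$$\Delta_S(P)=\inf_{f\in\mathcal M}\big\|E\,\Phi_S(x)\{y-f(x)\}\big\|.\tag{2.2}$$

If $e=y-f(x)$ has mean zero, the squared norm in (2.2) is $-E(e^{\mathrm T}e'\|z_S-z_S'\|)/3$, where primes denote an independent copy. Up to the factor $1/3$, this is the population LOFTS statistic computed from $z_S$.

### 2.2 The Two-Stage Test

**Stage 1: Screening and a confidence set.** Choose $S$ from $\mathcal D_1$ by any rule. Put

$$r^2=n^{-2t/(2t+d)}+s\log p/n,$$

and let $\mathcal N\subset\mathcal M$ be a smallest $r$-net in $\|\cdot\|_{(1)}$. With $\chi(v)=\operatorname{sign}(v)\log(1+|v|+v^2/2)$ and $\lambda_0=1/\{8(\sigma+L)^2\}$, define

$$R(f,f')=\lambda_0^{-1}\mathbb E_1\chi\{\lambda_0(\|y-f\|^2-\|y-f'\|^2)\},\qquad \widehat m\in\arg\min_{f\in\mathcal N}\max_{f'\in\mathcal N}R(f,f').$$

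This is a robust min-max estimator of the type introduced by Audibert and Catoni (2011). With the constant $K$ of Lemma 1, set

$$\mathcal C=\{f\in\mathcal M:\ \|f-\widehat m\|_{(1)}\le Kr,\ |\mathbb E_1(y-f)^{\mathrm T}f|\le Kr\}.$$

**Stage 2: The test.** With $\inf\emptyset=\infty$, let

$$T_n(S)=\inf_{f\in\mathcal C}\big\|\mathbb E_2\Phi_S(y-f)\big\|^2 .$$

**Algorithm 1.** Compute $S$ and $\mathcal C$ from $\mathcal D_1$. Reject $H_0$ if $nT_n(S)>2\sigma^2/\alpha$.

REMARK 1: Screening chooses only the directions in which residuals are examined. The functions in $\mathcal C$ may use any covariates, so a screening error cannot inflate the size. Optimizing over a confidence set follows Berger and Boos (1994). Santos (2012) used minimum distance tests without identification.

REMARK 2: The test needs $s,t,L,\sigma$ as inputs, and a rejection may reflect a failure of the assumed sparsity or smoothness. Its constants are conservative, and its computation involves a search over supports. We make no claim about numerical performance.

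## 3. Theoretical Properties

Let $\rho_n$ denote (1.2), with $n^{-t/d}$ replaced by $n^{-1/2}\log n$ when $t=d/2$. Conditions (C1)–(C4) are listed in Appendix A. The first requires only $p\ge n\ge3$, $s\log p\le n$ and $E(\|y\|^2\mid x)\le\sigma^2$.

**Theorem 1.** *Assume (C1), and let $S$ be any set determined by $\mathcal D_1$.*

*(i) Under $H_0$, Algorithm 1 rejects with probability at most $\alpha$.*

*(ii) Under every law, $P\{\text{Algorithm 1 accepts and }\Delta_S(P)\ge C\rho_n\}\le\alpha$. The constant does not depend on $n,p,s$ or $S$.*

*(iii) Suppose that (C2) holds, $s\log p=o(n)$, and $m$ is a fixed function of $x_{S_0}$ with $\liminf_n\inf_{f\in\mathcal M}\|m-f\|_P>0$. Then $T_n(S)$ is bounded away from zero with probability tending to one.*

Fix a finite set $S\supseteq\{1,\ldots,d+1\}$. Let $\rho_n^*$ be the infimum of those $\rho$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ whenever $\Delta_S(P)\ge\rho$. Both requirements range over all laws satisfying (C1).

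**Theorem 2.** *Let $d<s\le n/\log p$ and $p\ge\max(n,s^3)$. For all large $n$,*

$$c\Big\{n^{-1/2}+\frac{n^{-t/d}}{(\log n)^{C}}+\frac{s\log p}{n}\Big\}\le\rho_n^*\le C\rho_n .$$

*In particular, $\rho_n^*\asymp n^{-1/2}+s\log p/n$ when $t>d/2$.*

The sparsity term is necessary even against a single alternative whose mean is an analytic function of $d+1$ known covariates. The proof for the middle term uses covariate laws with atoms, so it does not exclude faster rates under smoothness assumptions on the design.

We next calibrate by the bootstrap. Put $\delta=n^{1/4}r+1/\log n$. For linear maps $W_i:\mathbb R^q\to\mathbb H$ indexed by $\mathcal D_2$, write $Wv=n^{-1}\sum_iW_iv_i$, identifying a function with its values on $\mathcal D_2$. Choose the $W_i$ to minimize the Hilbert–Schmidt criterion $\sum_i\|W_i-\Phi_S(x_i)\|_{\rm HS}^2$ subject to

$$\sup_{f\in\mathcal C}\|W(f-\widehat m)\|\le\delta n^{-1/2},\qquad\max_i\|W_i\|_{\rm op}\le\log n.\tag{3.1}$$

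This convex program is feasible because $W=0$ satisfies (3.1). It adapts the balancing weights of Javanmard and Montanari (2014) and Hirshberg and Wager (2021) to a Hilbert-valued statistic and a nonconvex null class.

**Algorithm 2.**

1. Compute $U_n=n^{1/2}\|W(y-\widehat m)\|$.
2. For independent standard normal $\xi_i$, let $U_n^*=\|n^{-1/2}\sum_i\xi_iW_i\{y_i-\widehat m(x_i)\}\|$, and let $c^*$ be its conditional $(1-\alpha)$-quantile.
3. Reject if $U_n>c^*+2\delta$ or $nT_n(S)>\log n$.

Let $\mathcal G$ be generated by $\mathcal D_1$ and the covariates in $\mathcal D_2$. Given $\mathcal G$, let $\zeta$ be centered Gaussian in $\mathbb H$ with covariance $\Sigma=n^{-1}\sum_iW_i\operatorname{var}(y_i\mid x_i)W_i^*$. Let $c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\zeta\|$.

**Theorem 3.** *Assume (C1), the fourth-moment condition (C3), $t>d/2$ and $s\log p=o(n^{1/2})$. Let $S$ be any set determined by $\mathcal D_1$. Uniformly over $H_0$, the law of $U_n$ given $\mathcal G$ and the law of $U_n^*$ given the data are within Lévy distance $o_P(1)$ of the law of $\|\zeta\|$ given $\mathcal G$. Moreover,*

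$$\limsup_{n\to\infty}\ \sup_{H_0}P(\text{Algorithm 2 rejects})\le\alpha .$$

By Theorem 1(iii), Algorithm 2 is consistent against the fixed alternatives described there. The next result gives exact size and local power.

**Theorem 4.** *Assume (C1)–(C4), $t>d/2$ and $s\log p=o(n^{1/2})$. Let $m=f_0+\theta n^{-1/2}h$, where $f_0\in\mathcal M$ may vary with $n$, $\theta$ is fixed, and $h$ is a fixed bounded function of $x_{S_0}$. Then $P(\|Wh\|\ge c)\to1$, and*

$$P(\text{Algorithm 2 rejects})=P(\|\zeta+\theta Wh\|>c_\alpha)+o(1).$$

*This probability tends to $\alpha$ if $\theta=0$, and its lower limit is at least $1-C/\theta^2$ otherwise.*

Here $S$ must contain the covariates of $h$, but it need not contain those of $f_0$. No smoothness of the covariate law is assumed. The nondegeneracy requirement (A.2) in (C4) has the following meaning.

**Proposition 1.** *In (C4), let $O$ be convex and $S_0\subseteq A$. Let $f_0$ be a fixed function of $x_A$ that equals $g(B^{\mathrm T}x_A)$ on $O$, where $g$ has a continuous Jacobian $\dot g$. Suppose the gradients of the components of $f_0$ on $O$ span a $d$-dimensional space. Then $v_j,\psi_k$ can be chosen to satisfy (A.2) unless, for some function $h_0$ and matrix $B_1$,*

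$$h=h_0(B^{\mathrm T}x_A)+\dot g(B^{\mathrm T}x_A)B_1^{\mathrm T}x_A\quad\text{a.e. on }O.$$

The excluded directions are the first-order changes of the link and of the indices.

## 4. An Extension: Covariates Missed by Screening

Screening may also miss covariates that carry the lack of fit. To cover this case, reject if $nT_n(S\cup J)>K_1(1+|J|\log p)$ for some $J\subseteq\{1,\ldots,p\}$.

**Theorem 5.** *Under (C1), for a sufficiently large constant $K_1$, this test has level $\alpha$ and*

$$P\big[\text{it accepts, and }\Delta_{S\cup J}(P)\ge C\{\rho_n+(|J|\log p/n)^{1/2}\}\text{ for some }J\big]\le\alpha .$$

*Conversely, let $s\ge d$, $S=\{1,\ldots,d\}$ and $n$ be large. No level-$\alpha$ test has power $1-\alpha$ against all laws with $\max_j\Delta_{S\cup\{j\}}(P)\ge c(\log p/n)^{1/2}$.*

## Appendix A: Regularity Conditions

The law of $(x,y)$ may vary with $n$.

**(C1)** *(Dimension and second moment)* $p\ge n\ge3$, $1\le s\le n/\log p$, and $E(\|y\|^2\mid x)\le\sigma^2$.

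**(C2)** *(Screened set)* The size $|S|$ is fixed. There is a fixed set $S_0$ such that the law of $x_{S_0}$ does not vary with $n$ and $P(S_0\subseteq S)\to1$.

**(C3)** *(Fourth moment)* $E(\|y\|^4\mid x)\le C$.

**(C4)** *(Positivity and nondegeneracy)* We have $\operatorname{var}(y\mid x)\succeq cI$. There are a fixed finite set $A$, a fixed bounded open set $O\subset\mathbb R^A$, and probability laws $\nu_n$ for $x_{A^c}$, such that the law of $x$ is at least $c\,\mathrm{Leb}_O\otimes\nu_n$. For some fixed $v_1,\ldots,v_{d+1}\in\mathbb R^A$ and $\psi_1,\ldots,\psi_{d+1}\in C_c^\infty(O;\mathbb R^q)$, the matrices

$$M(f)=\Big(-\iint f^{\mathrm T}\partial_{v_j}\psi_k\,dx_A\,d\nu_n\Big)_{j,k\le d+1}\tag{A.1}$$

satisfy, with $\operatorname{adj}$ denoting the adjugate,

$$\big|\operatorname{tr}[\operatorname{adj}\{M(f_0)\}M(h)]\big|\ge c.\tag{A.2}$$

The domination in (C4) holds, for example, if the conditional density of $x_A$ given $x_{A^c}$ is bounded below on $O$.

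## Appendix B: Proofs

### B.1 Preliminaries

Write $\Phi=\Phi_S$, and let $\varsigma_i$ be independent uniform signs.

*Representation.* By Fourier inversion, each $\psi\in C_c^\infty(\mathbb R^{|S|};\mathbb R^q)$ equals $\psi(0)+\int\widehat\psi(\omega)(e^{i\omega^{\mathrm T}z}-1)d\omega$. Since $\widehat\psi$ decays rapidly, $\psi(z_S)=\Phi(x)^*\eta$ for some $\eta\in\mathbb H$. Under (C2), on $\{S_0\subseteq S\}$, every fixed square integrable function of $x_{S_0}$ is therefore within $\epsilon$ in $L^2(P)$ of some $\Phi^*\eta$ with $\|\eta\|\le C_\epsilon$. To see this, approximate it by a smooth function and multiply by a cutoff equal to one on the unit ball.

*Rank.* For any choice of the objects in (A.1),

$$\det M(f)=0\quad\text{for all }f\in\mathcal M.\tag{B.1}$$

Indeed, there is a nonzero vector $(a_j)$ such that $v=\sum_ja_jv_j$ satisfies $B_A^{\mathrm T}v=0$. The function $f$ is constant along $v$, so $\sum_ja_jM(f)_{jk}=0$ for each $k$. This is the principle behind weighted average derivative estimation (Hristache et al., 2001).

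*Entropy.* For every probability law $Q$, the logarithm of the $\epsilon$-covering number of $\mathcal M$ in $L^2(Q)$ is at most

$$H(\epsilon)=C\{\epsilon^{-d/t}+s\log(p+p/\epsilon)\}.\tag{B.2}$$

There are at most $p^s$ supports to consider. On each, clipped linear forms have VC-subgraph index at most $s+2$, and hence entropy at most $Cs\log(2+1/\epsilon)$. The links have sup-norm entropy at most $C\epsilon^{-d/t}$. These bounds are Theorems 2.6.7 and 2.7.1 of van der Vaart and Wellner (1996). They combine through $\|g(u)-g(u')\|_Q\le C\|u-u'\|_Q^{t\wedge1}$.

*Chaining.* In a Hilbert space, $P(\|\sum\varsigma_ia_i\|>u)\le2\exp\{-u^2/(2\sum\|a_i\|^2)\}$ (Pinelis, 1994), so Dudley's chaining applies as in the scalar case. Suppose that $f_0\in\mathcal F\subseteq\mathcal M$ and $\sum_{i\le k}\|a_i(f)-a_i(f')\|^2\le Ck\|f-f'\|_Q^2$ on $\mathcal F$. With $R=\sup_{\mathcal F}\|f-f_0\|_Q$, for every $\epsilon>0$,

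$$E\sup_{\mathcal F}\Big\|\sum_{i\le k}\varsigma_i\{a_i(f)-a_i(f_0)\}\Big\|\le Ck\epsilon+Ck^{1/2}\int_\epsilon^{R\vee\epsilon}H(u)^{1/2}du.\tag{B.3}$$

**Lemma 1.** *Under (C1), the following hold for a sufficiently large constant $K$.*

*(a) If $f_0\in\mathcal M$ and $\|m(x)-f_0(x)\|\le r$ a.s., then $P(f_0\notin\mathcal C)\le\alpha/(4nr^2)$.*

*(b) With probability at least $1-\alpha/(4nr^2)$, $\sup_{\mathcal C}\|f-\widehat m\|_P\le Cr$.*

*(c) $\sup_{\mathcal C}|E(m-f)^{\mathrm T}f|=O_P(r)$.*

*Proof.* Note that $nr^2\ge\log n\ge1$ and $H(r)\le Cnr^2$.

(a) Condition on the covariates and choose $f_*\in\mathcal N$ with $\|f_*-m\|_{(1)}\le2r$. At each $x_i$, the loss difference between $f_*$ and $f$ has second moment at most $4(\sigma+L)^2\|f_*(x_i)-f(x_i)\|^2$. Since $e^{\chi(v)}\le1+v+v^2/2$,

$$\frac{\log Ee^{n\lambda_0R(f_*,f)}}{n\lambda_0}\le\|f_*-m\|_{(1)}^2-\|f-m\|_{(1)}^2+\tfrac14\|f-f_*\|_{(1)}^2\le6r^2-\tfrac12\|f-m\|_{(1)}^2 .$$

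Markov's inequality and a union bound give, with probability at least $1-\alpha/(8nr^2)$,

$$R(f_*,f)\le C_1r^2-\tfrac12\|f-m\|_{(1)}^2\quad\text{for all }f\in\mathcal N.$$

The definition of $\widehat m$ then gives $R(\widehat m,f_*)\le C_1r^2$. As $R$ is antisymmetric, $\|\widehat m-m\|_{(1)}^2\le4C_1r^2$. Thus $f_0$ meets the first constraint in $\mathcal C$. For the second, use $|\mathbb E_1(y-f_0)^{\mathrm T}f_0|\le Lr+|\mathbb E_1\varepsilon^{\mathrm T}f_0|$ and Chebyshev's inequality.

(b) Consider a real class bounded by $b$ whose empirical $L^2$ covering numbers are at most $N(\cdot)$. Theorem 11.2 of Györfi et al. (2002) gives

$$P(\exists F:\|F\|_P>2\|F\|_{(1)}+\epsilon)\le3N(\sqrt2\epsilon/24)e^{-n\epsilon^2/(288b^2)}.$$

Apply this to the functions $x\mapsto\|f(x)-f'(x)\|$ with $f,f'\in\mathcal M$, taking $\epsilon$ to be a large multiple of $r$.

(c) It suffices to show $E\sup_{\mathcal M}|(\mathbb E_1-E)(y-f)^{\mathrm T}f|\le Cr$. After symmetrization, replacing $\mathcal M$ by $\mathcal N$ costs at most $(\|y\|_{(1)}+2L)r$. The maximum over $\mathcal N$ has conditional expectation at most $C(\|y\|_{(1)}+L)\{H(r)/n\}^{1/2}$. ∎

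**Lemma 2.** *Assume (C1). Let $f_0\in\mathcal M$, and let $\Gamma(x)$ be linear maps from $\mathbb R^q$ to a Hilbert space with norms at most $C$. Put $b_n=r^2$ if $t>d/2$ and $b_n=\rho_n$ otherwise. For $\mathcal F=\{f\in\mathcal M:\|f-f_0\|_P\le Cr\}$,*

$$E\sup_{\mathcal F}\|(\mathbb E_2-E)\Gamma(f-f_0)\|\le Cb_n .$$

*Proof.* We have $r^2\le b_n\le\rho_n$. Let $R=\sup_{\mathcal F}\|f-f_0\|_{(2)}\le2L$. Symmetrize and apply (B.3).

If $t>d/2$, take $\epsilon=1/n$. The conditional bound is $C\{n^{-1}+n^{-1/2}R^{1-d/(2t)}+rR\}\le C(r^2+rR)$, because $n^{-1/2}\le r^{1+d/(2t)}$. If $t\le d/2$, take $\epsilon=n^{-t/d}$ to obtain $C(\rho_n+rR)$. In both cases the expectation is at most $C(b_n+rER)$.

The same argument applies to the functions $\|f(x)-f_0(x)\|^2$, whose increments are at most $4L\|f(x)-f'(x)\|$. Hence $ER^2\le Cr^2+C(b_n+rER)$. It follows that $ER\le Cb_n^{1/2}$ and $rER\le Cb_n$. ∎

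### B.2 Proof of Theorem 1

(i) On $\{m\in\mathcal C\}$, $nT_n(S)\le n\|\mathbb E_2\Phi\varepsilon\|^2$. The right side has mean at most $\sigma^2$ given $\mathcal D_1$. By Lemma 1(a), the rejection probability is at most $\alpha/4+\alpha/2$.

(ii) Condition on $\mathcal D_1$ in the event of Lemma 1(b), and put $Z=\sup_{\mathcal C}\|(\mathbb E_2-E)\Phi(y-f)\|$. Write $y-f=(y-\widehat m)-(f-\widehat m)$. Lemma 2 with center $\widehat m$ gives $E(Z\mid\mathcal D_1)\le(\sigma+L)n^{-1/2}+Cb_n\le C\rho_n$. Also,

$$T_n(S)^{1/2}\ge\inf_{\mathcal C}\|E\Phi(m-f)\|-Z\ge\Delta_S(P)-Z.\tag{B.4}$$

Markov's inequality proves the claim.

(iii) Choose $\eta$ with $\|\eta\|\le C_\epsilon$ and $\|m-\Phi^*\eta\|_P\le\epsilon$. For $f\in\mathcal C$,

$$C_\epsilon\|E\Phi(m-f)\|\ge\|m-f\|_P^2+E(m-f)^{\mathrm T}f-(\sigma+L)\epsilon .$$

For small $\epsilon$, Lemma 1(c) bounds the right side away from zero, uniformly over $\mathcal C$, with probability tending to one. Now use (B.4) and $\rho_n\to0$. ∎

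### B.3 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound we treat the three terms separately. We take $y\in\{-1,1\}$, setting any other response coordinates to zero. Since $\alpha<1/2$, it suffices to find null and alternative mixtures with sufficiently small total variation distance.

Write $u=(X_1,\ldots,X_d)$ and $a=X_{d+1}$, and put

$$m_0(u)=c_0(u_1+u_2^2+\cdots+u_d^2),\qquad h(a)=\cos\pi a .$$

Choose $c_0$ so that $|m_0|\le1/4$ on the cube and the Hölder norm of $m_0$ is at most $L/4$. Let $E^\circ$ refer to any design in which $(u,a)$ is uniform on $[-1,1]^{d+1}$ and independent of the other covariates.

In (A.1), take $O=(-1,1)^{d+1}$, let $\nu_n$ be the law of the other covariates, and use the coordinate directions. Choose $\psi_k$ biorthogonal to the linearly independent functions $\partial_1m_0,\ldots,\partial_dm_0,h'$. Then $M(m_0+\rho h)=\operatorname{diag}(1,\ldots,1,\rho)$. The representation in B.1 gives $\|M(F)\|\le C\|E^\circ\Phi F\|$. By (B.1), for every bounded $F$,

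$$\inf_{f\in\mathcal M}\|E^\circ\Phi(F-f)\|\ge c\,\sigma_{\min}\{M(F)\},\tag{B.5}$$

where $\sigma_{\min}$ is the smallest singular value. Thus the mean $m_0+\rho h$ has $\Delta_S\ge c\rho$.

**The term $n^{-1/2}$.** The laws with means $m_0$ and $m_0+\rho h$ have one-observation $\chi^2$ divergence at most $2\rho^2$. Take $\rho=cn^{-1/2}$.

**The term $s\log p/n$.** As in Cai and Guo (2017), we hide confounding in unknown covariates. Form $s'=s-d$ blocks of $J=\lfloor(p-d-1)/s'\rfloor$ further covariates. In the reference design, one uniformly chosen block is filled with independent signs, and the remaining further covariates are zero.

Let $\mathbf j$ select one covariate from each block, and let $Z_{\mathbf j}$ be the sum of those selected. Then $Z_{\mathbf j}^2=1$ and $E^\circ Z_{\mathbf j}Z_{\mathbf j'}=k/s'$, where $k$ counts the blocks in which the selections agree. Relative to this design and a uniform sign $y$, define the densities

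$$p_{\mathbf j}=(1+\kappa hZ_{\mathbf j})\{1+y(m_0+\kappa Z_{\mathbf j})\},\qquad p_*=1+y(m_0+\kappa^2h).$$

For $\kappa\le c_0$, each $p_{\mathbf j}$ satisfies $H_0$, with indices $(u_1+\kappa Z_{\mathbf j}/c_0)/2,u_2,\ldots,u_d$. By (B.5), $p_*$ has $\Delta_S\ge c\kappa^2$.

Since $p_{\mathbf j}-p_*=\kappa Z_{\mathbf j}\{y+h(1+ym_0)\}$ and $p_*\ge1/2$, we have $\int p_{\mathbf j}p_{\mathbf j'}/p_*\le1+11\kappa^2k/s'$. For independent uniform selections, $k$ is binomial$(s',1/J)$. The divergence of the $2n$-sample mixture from $p_*^{\otimes2n}$ therefore satisfies

$$1+\chi^2\le\{1+J^{-1}e^{22n\kappa^2/s'}\}^{s'} .$$

Take $\kappa^2=cs'\log p/n$ with $c\le\min(c_0^2,1/132)$. For large $p\ge s^3$, the right side is at most $\exp(2p^{-1/6})$, which tends to one.

**The term $n^{-t/d}$.** Only $t<d/2$ needs proof. We use Poissonization and moment matching, as in Wu and Yang (2016). Aronow and Lopatto (2026) use moment matching for variance estimation under a rough design. The specific step here is identity (B.6), which represents the tensor powers of an alternative as signed mixtures of null measures.

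*Step 1: Admissible measures.* Set all covariates other than $(u,a)$ to zero. Let $D=\lceil\log n\rceil$ and $\lambda=D^{-7/(1-2t/d)}$. Let $N$ be the smallest $d$th power of an integer with $N\lambda\ge4n$. Partition $[-1,1]^d$ into $N$ equal cubes, and put $\rho=cN^{-t/d}$.

In each cube use local coordinates in $[0,1]^d$. Call a positive measure $v$ for $(u,a,y)$ over that cube *admissible* if its mass $|v|$ is at most one and its regression function is $m_0+\rho G(u)$. Here $G$ must be supported in $[1/6,5/6]^d$ and have Hölder norm at most a fixed large constant, in local coordinates. For small $c$, any normalized sum of admissible measures, one per cube, satisfies $H_0$.

Fix a smooth $b\ge0$, supported in $[1/3,2/3]^d$, with $\max b=1$, and repeat it in every cube. Let $w$ be the probability law over one cube with $(u,a)$ uniform and regression function $m_1=m_0+\rho h(a)b(u)$. Its conditional laws $w_a$ given $a$ are admissible, and $Ew_a=w$.

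*Step 2: A signed representation.* We claim that for each $k\ge2$ there are a random admissible measure $v_k$ and a real random variable $Z_k$ with

$$w^{\otimes k}=E(Z_kv_k^{\otimes k}),\qquad E|Z_k|\le(Ck)^k,\tag{B.6}$$

such that the covariate marginal of $E(|Z_k|v_k)$ is a multiple of the uniform law.

Draw $(u_i,a_i)$, $i\le k$, independently and uniformly. Let $\ell_i\le1/2$ be the sup-norm distance from $u_i$ to the nearest other $u_j$, measured on the unit torus in local coordinates. Let $Q_i$ put the covariates at $(u_i,a_i)$ and give $y$ the mean

$$m_0(u_i)+\rho\varsigma_i\ell_i^th(a_i)b(u_i).$$

These perturbations are interpolated by smooth bumps of radius $\ell_i/3$ and height at most $\ell_i^t$. The bumps have disjoint supports and bounded Hölder norms, and the nonzero ones lie in $[1/6,5/6]^d$. Hence $v_k=k^{-1}\sum_{i\in I}Q_i$ is admissible for every $I\subseteq\{1,\ldots,k\}$.

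The law of a sign is affine in its mean. Averaging $(1+\varsigma_i\ell_i^{-t})Q_i$ over $\varsigma_i$ therefore gives the probability law at $(u_i,a_i)$ with mean $m_1$. Thus

$$w^{\otimes k}=E\Big\{\prod_i(1+\varsigma_i\ell_i^{-t})\,Q_1\otimes\cdots\otimes Q_k\Big\}.$$

The left side is symmetric. By polarization, the symmetrization of $Q_1\otimes\cdots\otimes Q_k$ is $(k!)^{-1}\sum_I(-1)^{k-|I|}(\sum_{i\in I}Q_i)^{\otimes k}$. The identity in (B.6) follows with $I$ a uniform random subset and

$$Z_k=\frac{(2k)^k}{k!}(-1)^{k-|I|}\prod_i(1+\varsigma_i\ell_i^{-t}).$$

The assertion on the marginal holds because $Z_k$ is invariant under torus translations and does not involve the $a_i$.

It remains to bound $E\prod_i\ell_i^{-t}$. The function $F(u)=\|u\|_\infty^{-t}$ is square integrable on the torus **because $2t<d$**. Bound $\ell_i^{-t}$ by $\sum_{j\ne i}F(u_i-u_j)$ and expand the product. Each of the at most $k^k$ terms corresponds to a directed graph with one edge leaving each vertex. Repeatedly integrate out vertices with no incoming edge, at a cost of $\|F\|_1$ each. Disjoint cycles remain, and a cycle of length $l\ge2$ contributes at most $\|F\|_2^2\|F\|_1^{l-2}$ by Young's inequality. Hence $E\prod_i\ell_i^{-t}\le(k\|F\|_2)^k$, which proves (B.6).

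*Step 3: The priors.* Markov's polynomial inequality states that $\sup_{[0,1]}|F'|\le2D^2\sup_{[0,1]}|F|$ for polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, there are signed measures $\nu_k$ on $[0,1]$ with $\|\nu_k\|\le(2D^2)^k$ and $\int\tau^jd\nu_k=1(j=k)$ for $0\le j\le D$. Writing $[v]$ for a point mass at $v$, define

$$\mu=\sum_{k=2}^D\lambda^k\!\int E\{Z_k[\tau v_k]-[\tau w_a]\}\,\nu_k(d\tau),\qquad
\bar\mu=\sum_{k=2}^D\lambda^k\!\int E\{|Z_k|[\tau v_k]+[\tau w_a]\}\,|\nu_k|(d\tau).$$

Both are carried by admissible measures, and $\bar\mu\pm\mu\ge0$. By (B.6),

$$\int v^{\otimes j}d\mu=\lambda^j(w^{\otimes j}-Ew_a^{\otimes j}),\qquad0\le j\le D,$$

with both sides zero for $j=0,1$. The mass $2\epsilon$ of $\bar\mu$ is at most $\sum_{k\ge2}(C\lambda D^3)^k\le C\lambda^2D^6$. Our choice of $\lambda$ gives

$$\epsilon\le\epsilon^{1-t/d}=o(\lambda).\tag{B.7}$$

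The probability measures

$$\Lambda_0=\frac{E[\lambda w_a]+(\bar\mu+\mu)/2}{1+\epsilon},\qquad\Lambda_1=\frac{[\lambda w]+(\bar\mu-\mu)/2}{1+\epsilon}$$

have equal tensor moments through order $D$.

For $i=0,1$, draw a measure from $\Lambda_i$ independently in each cube, and let $V$ be the sum. Call a cube *exceptional* if its draw comes from the second summand. The number $N_e$ of exceptional cubes has mean at most $N\epsilon$. Hence $|V|=N\lambda\{1+o_P(1)\}$ under both priors. Under $\Lambda_0$, the law $V/|V|$ satisfies $H_0$.

*Step 4: Separation under $\Lambda_1$.* Let $\xi_l$ be the covariate marginal of the difference between the draw in cube $l$ and $\lambda w$. It vanishes outside exceptional cubes and has total variation at most two. By Step 2 and $\int v\,d\mu=0$, its mean is $\gamma$ times the uniform law over that cube, with the same $|\gamma|\le2\epsilon$ for all cubes. Every regression function used is within $C\rho$ of $m_1$. Uniformly over $f\in\mathcal M$, therefore,

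$$\int\Phi(y-f)dV=N(\lambda+\gamma)E^\circ\Phi(m_1-f)+\sum_l\int\Phi(m_1-f)\,d(\xi_l-E\xi_l)+O(\rho N_e).\tag{B.8}$$

As $N\to\infty$, periodicity gives $M(hb)\to(\int_{[0,1]^d}b)M(h)$. Thus $\sigma_{\min}\{M(m_1)\}\ge c\rho$. By (B.5), the first term in (B.8) has norm at least $cN\lambda\rho$.

Symmetrize the second term and condition on the $\xi_l$. Apply (B.3) with $k=N_e$, $Q$ proportional to $\sum_l|\xi_l|$, base point $f=0$, and lower limit $N_e^{-t/d}$. Only $d+1$ covariates are nonzero, so (B.2) holds with $H(u)\le Cu^{-d/t}$ for $u\le2L$. The base point contributes at most $CN_e^{1/2}$. The expected supremum is thus at most $CEN_e^{1-t/d}\le C(N\epsilon)^{1-t/d}$.

By (B.7), both remainders in (B.8) are $o_P(N\lambda\rho)$. Hence $\Delta_S(V/|V|)\ge c\rho$ with probability tending to one.

*Step 5: Indistinguishability.* A Poisson sample with intensity $v$, listed in random order, has law

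$$\sum_{j,l\ge0}\frac{(-|v|)^l\,v^{\otimes j}}{j!\,l!}.$$

Terms with $j+l\le D$ have equal expectations under the two priors. Summing over cubes, the Poisson mixtures differ in total variation by at most $2N\sum_{k>D}2^k/k!\to0$.

Since $N\lambda\ge4n$, at least $2n$ points are observed with probability tending to one. Given $V$, a random selection of $2n$ of them is an i.i.d. sample from $V/|V|$. No test can therefore have both errors at most $\alpha$ at separation $c\rho$. Finally, $\rho\ge cn^{-t/d}(\log n)^{-C}$. ∎

### B.4 Proof of Theorem 3

We allow $m=f_0+\theta n^{-1/2}h$ with $h$ bounded, the null being $\theta=0$. The assumptions imply $\delta\to0$ and $n^{1/2}r^2/\delta\to0$. By Lemma 1, with probability tending to one, $f_0\in\mathcal C$ and every element of $\mathcal C\cup\{\widehat m\}$ is within $Cr$ of $f_0$ in $L^2(P)$. On this event, (3.1) gives

$$\big|U_n-\|n^{1/2}W\varepsilon+\theta Wh\|\big|\le\delta.\tag{B.9}$$

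Also $nT_n(S)=O_P(1)$, so the second rejection rule is asymptotically inactive.

Put $\gamma=(\log n)^{-2}$. Let $F_a(v)=F[\{(\|v\|^2+\gamma^2)^{1/2}-a\}/\gamma]$, where $F$ is a fixed smooth function increasing from zero to one on $[0,1]$. Then

$$1(\|v\|\ge a+\gamma)\le F_a(v)\le1(\|v\|>a-\gamma).$$

Derivatives of $F_a$ of order $j\le3$ have norm at most $C\gamma^{-j}$. Its Hessian has the form $a_1I+a_2v\otimes v$ with $|a_1|+|a_2|\|v\|^2\le C\gamma^{-2}$. These bounds do not involve the dimension.

Condition on $\mathcal G$. Lindeberg's replacement argument, (C3) and (3.1) give, uniformly in $a$ and $\mu\in\mathbb H$,

$$|EF_a(n^{1/2}W\varepsilon+\mu)-EF_a(\zeta+\mu)|\le C\gamma^{-3}n^{-1/2}\log^3n=o(\gamma).\tag{B.10}$$

Consider next the bootstrap sum formed with the true errors. Given the data, it is Gaussian with covariance $\widetilde\Sigma=n^{-1}\sum_iW_i\varepsilon_i\otimes W_i\varepsilon_i$. By independence and (C3),

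$$|\operatorname{tr}(\widetilde\Sigma-\Sigma)|+\|\widetilde\Sigma-\Sigma\|_{\rm HS}=O_P(n^{-1/2}\log^2n).$$

Gaussian interpolation writes the difference between the two Gaussian expectations of $F_a$ as an average of $\operatorname{tr}\{\nabla^2F_a(\widetilde\Sigma-\Sigma)\}/2$. By the form of the Hessian, this is $o_P(\gamma)$ uniformly in $a$. Replacing errors by residuals changes the bootstrap sum in conditional mean square by at most $\|\widehat m-m\|_{(2)}^2\log^2n=O_P(n^{-1/2}\log^2n)$.

The conditional laws of $U_n^*$, $\|n^{1/2}W\varepsilon\|$ and $\|\zeta\|$ are therefore within Lévy distance $C\gamma=o(\delta)$ of one another, with probability tending to one. With (B.9), this proves the approximations.

On the same event, $c^*+\delta$ is at least the conditional $(1-\alpha-\delta)$-quantile of $\|n^{1/2}W\varepsilon\|$, which is $\mathcal G$-measurable. By (B.9), the null rejection probability is at most $\alpha+\delta+o(1)$. All bounds are uniform over $H_0$. ∎

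### B.5 Proof of Theorem 4

*Step 1: A nearly orthogonal direction.* By (C4), the measure $\mathrm{Leb}_O\otimes\nu_n$ has a bounded density with respect to the law of $x$. Thus $\|M(f)\|\le C\|f\|_P$, and there is a function $\Psi$ with $\|\Psi\|_\infty\le C$ such that

$$\operatorname{tr}[\operatorname{adj}\{M(f_0)\}M(f)]=Ef^{\mathrm T}\Psi .$$

By (A.2), $|Eh^{\mathrm T}\Psi|\ge c$. Expanding the determinant at $M(f_0)$ and using (B.1) gives

$$|E(f-f_0)^{\mathrm T}\Psi|\le C\|f-f_0\|_P^2\qquad(f\in\mathcal M).$$

Together with Lemmas 1 and 2, this yields

$$\sup_{f\in\mathcal C}|\langle f-\widehat m,\Psi\rangle_{(2)}|=O_P(r^2).\tag{B.11}$$

*Step 2: Balancing retains the signal.* View $W$ and $\Phi_n:v\mapsto\mathbb E_2\Phi v$ as operators on $(\mathbb R^{nq},\langle\cdot,\cdot\rangle_{(2)})$. Then $\|\Phi_n\|_{\rm HS}^2\le q$, and $W$ is the Hilbert–Schmidt projection of $\Phi_n$ onto the set (3.1). Its range lies in that of $\Phi_n$, since projecting onto that range preserves feasibility and does not increase the criterion. The program is thus finite dimensional.

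Write (3.1) as $\sup_{e\in\mathcal E}\|We\|\le1$. The compact set $\mathcal E$ is the closure of two families. The first consists of the vectors $n^{1/2}(f-\widehat m)/\delta$ with $f\in\mathcal C$. The second consists of vectors that vanish except at one observation, where they have length $n/\log n$. By (B.11) and boundedness of $\Psi$, we have $\sup_{\mathcal E}|\langle e,\Psi\rangle_{(2)}|=o_P(1)$.

Zero is strictly feasible. The Lagrange conditions therefore give finitely many $e_j\in\mathcal E$ with $\|We_j\|=1$, and $\lambda_j\ge0$, such that

$$\Phi_n-W=WG,\qquad G=\sum_j\lambda_je_j\langle e_j,\cdot\rangle_{(2)} .$$

Now $\sum_j\lambda_j=\langle W,\Phi_n-W\rangle_{\rm HS}\le q/4$, so $\langle\Psi,G\Psi\rangle_{(2)}=o_P(1)$. Put $R=(I+G)^{-1}$, so that $W=\Phi_nR$ and $0\prec R\preceq I$. By the Cauchy–Schwarz inequality, with probability tending to one,

$$\langle h,Rh\rangle_{(2)}\ge\frac{\langle h,\Psi\rangle_{(2)}^2}{\langle\Psi,(I+G)\Psi\rangle_{(2)}}\ge c .$$

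Choose $\eta$ with $\|\eta\|\le C_\epsilon$ and $\|h-\Phi^*\eta\|_P\le\epsilon$. With probability tending to one,

$$C_\epsilon\|Wh\|\ge\langle\Phi^*\eta,Rh\rangle_{(2)}\ge c-2\epsilon\|h\|_\infty .$$

A small fixed $\epsilon$ proves $\|Wh\|\ge c$, with a constant that does not depend on $\theta$.

*Step 3: Rejection probability.* Since $\Sigma\succeq cWW^*$, Step 2 bounds its largest eigenvalue away from zero. Condition on all other principal components of $\zeta$. Then $\|\zeta+\mu\|^2$ falls in any interval of length $u$ with probability at most $Cu^{1/2}$, uniformly in $\mu$.

Also $\operatorname{tr}\Sigma\le q\sigma^2$, so $c_\alpha\le C$. By the Gaussian isoperimetric inequality, two quantiles of $\|\zeta\|$ differ by at most $\|\Sigma\|_{\rm op}^{1/2}$ times the difference of the corresponding standard normal quantiles. The Lévy approximation in B.4 thus gives $c^*-c_\alpha=o_P(1)$.

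The formula for the rejection probability now follows from (B.9), (B.10) and the interval bound. Its leading term tends to $\alpha$ when $\theta=0$. The bound $1-C/\theta^2$ follows from Step 2 and Chebyshev's inequality. ∎

### B.6 Proof of Proposition 1

For $\psi\in C_c^\infty(O;\mathbb R^q)$, let $\Gamma_f\psi=(-\int f^{\mathrm T}\partial_j\psi)_{j\in A}$. The range of $\Gamma_{f_0}$ is $\operatorname{span}(B)$. Choose $v_j,\psi_k$ for $j,k\le d$ with $v_j^{\mathrm T}\Gamma_{f_0}\psi_k=1(j=k)$.

Suppose that $v^{\mathrm T}\Gamma_h\psi\ne0$ for some $v\perp\operatorname{span}(B)$ and $\psi\in\ker\Gamma_{f_0}$. Take these as $v_{d+1}$ and $\psi_{d+1}$. Then $M(f_0)=\operatorname{diag}(1,\ldots,1,0)$, and the trace in (A.2) equals $v^{\mathrm T}\Gamma_h\psi$.

Otherwise there is a matrix $Q$ with $v^{\mathrm T}\Gamma_h=v^{\mathrm T}Q\Gamma_{f_0}$ for all $v\perp\operatorname{span}(B)$. Put $h_1=\dot g(B^{\mathrm T}x_A)(QB)^{\mathrm T}x_A$. Differentiating along such $v$ gives $v^{\mathrm T}\Gamma_{h_1}=v^{\mathrm T}Q\Gamma_{f_0}$. Hence all distributional derivatives of $h-h_1$ orthogonal to $\operatorname{span}(B)$ vanish on $O$. As $O$ is convex, $h-h_1$ is a.e. a function of $B^{\mathrm T}x_A$. ∎

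### B.7 Proof of Theorem 5

Condition on $\mathcal D_1$ and symmetrize

$$\max_J\frac{\|n^{1/2}\mathbb E_2\Phi_{S\cup J}\varepsilon\|}{(1+|J|\log p)^{1/2}} .$$

Given the data and $u\ge2$, the symmetrized maximum exceeds $u\|\varepsilon\|_{(2)}$ with probability at most $2\sum_{k\ge0}p^ke^{-u^2(1+k\log p)/2}\le4e^{-u^2/2}$. The original maximum therefore has mean at most $C\sigma$. Markov's inequality and Lemma 1(a) give the level.

For power, select a set $J$ satisfying the stated inequality whenever one exists. This selection depends only on $P$ and $\mathcal D_1$, so (B.4) applies to $S\cup J$.

For the converse, take all covariates independent and uniform on $[-1,1]$, and use the notation of B.3. Compare the mean $m_0$ with the uniform mixture of the means $m_0+\rho h(X_j)$ over $j>d$. By (B.5), the $j$th alternative has $\Delta_{S\cup\{j\}}\ge c\rho$. Since $Eh(X_j)=0$, likelihood ratios for distinct $j$ are uncorrelated. The $\chi^2$ divergence is thus at most $e^{4n\rho^2}/(p-d)$, which tends to zero for $\rho^2=\log p/(16n)$. ∎
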